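\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{A Sharp Extension of the Operator-Weighted Krasnosel'ski\u{\i}--Mann Scheme to Oscillating Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Krasnosel'ski\u{\i}--Mann scheme can be run with linear operators in place of its scalar relaxation parameters. Sim\~oes, Bioucas-Dias, and Almeida proved its convergence in $\RR^n$ under assumptions that force these weights to have finite total variation. We prove weak convergence in Hilbert spaces when the weights also contain an oscillating term, which need not be symmetric or even square-summable. It suffices that this term be $q$-summable and that the tails of its series be $r$-summable, with $1/q+1/r\ge 1/2$, and this range of exponents is exact. For weights that alternate with a regularly decreasing amplitude $e_k$, we show that the scheme converges for all nonexpansive operators with a fixed point if and only if $\sum_k e_k^4<\infty$. The earlier theorem requires $\sum_k e_k<\infty$, and no argument that only compares iterates with fixed points can go past $\sum_k e_k^2<\infty$.
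\end{abstract}

\section{Introduction}

\subsection{Background}

Splitting methods for convex minimization, such as the forward--backward, Douglas--Rachford, and primal--dual methods, search for a fixed point of a nonexpansive operator $R$ on a real Hilbert space $\HH$. They do so by means of the Krasnosel'ski\u{\i}--Mann scheme $x_{k+1}=x_k+\lambda_k(R(x_k)-x_k)$, where $\lambda_k\in\,]0,1[$ \cite{BC}. Motivated by semismooth Newton methods, Sim\~oes, Bioucas-Dias, and Almeida \cite{SBA} replaced the scalars $\lambda_k$ with linear operators, which we call \emph{weights}:
\begin{equation}\label{eq:km}
x_{k+1}=x_k+\Lambda_k\big(R(x_k)-x_k\big).
\end{equation}
Their main theorem states that, in $\RR^n$, this iteration converges to a fixed point whenever one exists, provided that the weights are symmetric and that, for some $\epsilon>0$ and some summable $\eta_k\ge0$,
\begin{equation}\label{eq:old}
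\epsilon\,\Id\preceq\Lambda_k\preceq(1-\epsilon)\Id,\qquad (1+\eta_k)\Lambda_{k+1}\succeq\Lambda_k .
\end{equation}
They left the relaxation of these assumptions as a direction for future work.

The second condition in \eqref{eq:old} comes from the theory of variable-metric quasi-Fej\'er sequences of Combettes and V\~u \cite{CV1,CV2}. Glaudin \cite{Glaudin} used it to treat compositions of averaged operators in Hilbert spaces, and it is still the basis of recent work on learned metrics \cite{SO}. Two other lines of work bear on \eqref{eq:km}. First, proximal methods tolerate square-summable relative errors \cite{HanHe}, and a perturbation of $\Lambda_k$ is an error of this kind. Second, cyclic coordinate updates are instances of \eqref{eq:km}. Chow, Wu, and Yin \cite{CWY} proved their convergence with step size $j^{-1/2}$ in the $j$-th cycle, and Peng and Xu \cite{PX} relaxed this choice. The analysis in \cite{CWY} treats a whole cycle as one step with a relative error, and relies on vanishing step sizes to make that error small.

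\subsection{Contributions}

We study weights of the form
\begin{equation}\label{eq:dec}
\Lambda_k=t_k\,(B_k+E_k+W_k),
\end{equation}
where $t_k$ is a scalar, $\{B_k\}$ has finite total variation, $\{E_k\}$ is square-summable, and $\{W_k\}$ oscillates. The terms $t_k$, $B_k$, and $E_k$ can be handled by the known arguments just mentioned. Our contribution concerns $W_k$, which may decay much more slowly, even when $t_k\equiv1$.

\begin{itemize}
\item Theorem~\ref{th:main} proves convergence, with bounds that are uniform in $R$, when $\{W_k\}$ is $q$-summable and the tails of its series are $r$-summable, where $1/q+1/r\ge1/2$. It contains the theorem of \cite{SBA}.
\item Theorem~\ref{th:exp} shows that this is false for every pair of exponents with $1/q+1/r<1/2$.
\item Theorem~\ref{th:alt} gives a necessary and sufficient condition for alternating weights. For an amplitude of order $k^{-p}$, the condition is $p>1/4$. In comparison, \eqref{eq:old} requires $p>1$ and the relative-error argument requires $p>1/2$.
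\end{itemize}

\subsection{Notation and outline}

All linear operators are bounded. For self-adjoint $B$ and $B'$, we write $B\succeq B'$ if $B-B'$ is positive semidefinite, and we set $\|x\|_B^2=\langle x,Bx\rangle$. The set of fixed points of $R$ is $\Fix R$, and the \emph{residual} of \eqref{eq:km} is $g_k=x_k-R(x_k)$. An operator $R$ is nonexpansive if and only if $G=\Id-R$ satisfies
\begin{equation}\label{eq:coco}
\|G(x)-G(x')\|^2\le2\langle G(x)-G(x'),x-x'\rangle
\end{equation}
for all $x,x'$ in its domain. Given positive numbers $t_k$, we write $\{X_k\}\in\ell^q_t$ if $\sum_kt_k\|X_k\|^q<\infty$; for $q=\infty$, this means that $\{X_k\}$ is bounded. The letters $c$ and $C$ stand for positive constants that may change from line to line.

Section~\ref{sec:osc} explains the idea on an example. Section~\ref{sec:ext} states the convergence results, Section~\ref{sec:cex} shows that they are sharp, and Section~\ref{sec:con} lists some open questions. The longer proofs are in the appendices.

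\section{Oscillating weights}\label{sec:osc}

Suppose that the variable has two blocks, $\HH=\KK\times\KK$, and that they are favored in turn:
\begin{equation}\label{eq:alt}
\Lambda_k=\frac14\begin{bmatrix}(1+(-1)^ke_k)\,\Id&0\\0&(1-(-1)^ke_k)\,\Id\end{bmatrix},\qquad 0<e_k\le\frac12 .
\end{equation}
Here \eqref{eq:old} forces $\eta_k\ge e_k$, and hence $\sum_ke_k<\infty$. If the perturbation is treated as a relative error, its effect on $\|x_k-z\|^2$, for $z\in\Fix R$, is of order $e_k\|g_k\|\|x_k-z\|$. The unperturbed step decreases that quantity by a multiple of $\|g_k\|^2$, so Young's inequality leads to the condition $\sum_ke_k^2<\infty$. Neither argument uses the alternating signs.

To use them, we absorb the accumulated perturbation into a change of variable, as in the classical method of averaging \cite{SVM}. The error that remains is proportional to $g_{k+1}-g_k$ rather than to $g_k$. We control this difference by applying \eqref{eq:coco} to \emph{consecutive iterates} and by adding a multiple of the squared residual to the squared distance. Potentials of that form are known from the study of convergence rates with scalar steps \cite{DW}. Here, the coefficient of the residual adapts to the size of the oscillation, and the extra term is needed even to prove that the iterates are bounded.

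\section{An extension of operator-weighted algorithms}\label{sec:ext}

We first define a class of weights and establish a contractive property. We then deduce the convergence theorem and apply it to a primal--dual method.

\subsection{Convergence of the Krasnosel'ski\u{\i}--Mann scheme}

\begin{definition}[Weights of type $(q,r)$]\label{def:type}
Let $q\in\,]2,\infty]$ and $r\in[2,\infty[$. A sequence $\{\Lambda_k\}$ of linear operators on $\HH$ is of \emph{type $(q,r)$} if it has a decomposition \eqref{eq:dec} such that:
\begin{itemize}
\item[] (H1) $t_k\in\,]0,1]$ and $\sum_kt_k=\infty$;
\item[] (H2) each $B_k$ is self-adjoint, $\epsilon\,\Id\preceq B_k\preceq(1-\epsilon)\Id$ for a fixed $\epsilon\in\,]0,1/2]$, and $\sum_k\|B_{k+1}-B_k\|<\infty$;
\item[] (H3) $\{E_k\}\in\ell^2_t$;
\item[] (H4) the series $F_k=\sum_{j\ge k}t_jW_j$ converge in norm, $\{W_k\}\in\ell^q_t$, and $\{F_{k+1}\}\in\ell^r_t$.
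\end{itemize}
\end{definition}

No symmetry, positivity, or commutation is required of $E_k$ and $W_k$. Given such a decomposition, set $\kappa=4/\epsilon^2$ and define positive numbers $a_k$ by
\begin{equation}\label{eq:a}
a_0=1,\qquad a_{k+1}=\frac{a_k+\epsilon t_k/8}{1+\kappa t_k\|W_k\|^2}.
\end{equation}

In the next three statements, $D\subset\HH$ is closed and convex, $R:D\to\HH$ is nonexpansive, $\Fix R\ne\emptyset$, and $\{x_k\}$ is a sequence in $D$ that satisfies \eqref{eq:km}. Operator weights need not preserve $D$, so the requirement $x_k\in D$ is also implicit in \cite{SBA}. It is automatic if $D=\HH$.

\begin{proposition}\label{pr:contr}
Let $\{\Lambda_k\}$ be of type $(q,r)$, let $z\in\Fix R$, and set
\[
y_k=x_k-F_kg_k,\qquad V_k(z)=\|y_k-z\|^2_{B_k^{-1}}+a_k\|g_k\|^2_{B_k}.
\]
Then, for every $k$ such that $\|F_k\|\le\epsilon/4$,
\begin{equation}\label{eq:contr}
V_{k+1}(z)\le\exp(\gamma_k)\Big(V_k(z)-\frac{\epsilon t_k}{8}\|g_k\|^2\Big),
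\end{equation}
where
\[
\gamma_k=\frac{\|B_{k+1}-B_k\|}{\epsilon}+2\kappa t_k\|E_k\|^2+\frac{\kappa t_k\|F_{k+1}\|^2}{2a_{k+1}}.
\]
\end{proposition}

\begin{theorem}\label{th:main}
Let $\{\Lambda_k\}$ be of type $(q,r)$, with $1/q+1/r\ge1/2$. Then:
\begin{itemize}
\item[(i)] There is a constant $C$, depending only on the weights and their decomposition, such that, for all $z\in\Fix R$,
\begin{equation}\label{eq:bound}
\sup_k\|x_k-z\|^2+\sup_k a_k\|g_k\|^2+\sum_kt_k\|g_k\|^2\le C\|x_0-z\|^2 .
\end{equation}
\item[(ii)] $\|g_k\|\to0$, and $\{x_k\}$ converges weakly to a point in $\Fix R$.
\end{itemize}
\end{theorem}

To recover the theorem of \cite{SBA}, suppose that \eqref{eq:old} holds in $\RR^n$. Then $\Lambda_{k+1}-\Lambda_k+\eta_k\Id\succeq0$, so the norm of this matrix is at most its trace. These traces have a finite sum, by telescoping. Hence (H2) holds with $B_k=\Lambda_k$, and we may take $t_k=1$ and $E_k=W_k=0$. (In infinite dimension, (H2) is more restrictive than the one-sided condition of \cite{CV1,Glaudin}.)

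The endpoint $(q,r)=(\infty,2)$ corresponds to \cite[Theorem~3.4]{CWY}. With $m\ge2$ blocks, take $B_k=\Id/m$ and $W_k=\Pi_k-\Id/m$, where $\Pi_k$ projects onto the updated block, and let $t_k=j^{-1/2}$ in the $j$-th cycle. Then $\|F_{k+1}\|\le t_k$. The finite values of $q$ are those that allow nonvanishing steps, as in the following result.

\begin{corollary}\label{co:four}
Let $\Lambda_k=B_k+e_kS_k$, where $\{B_k\}$ satisfies (H2), the linear operators $S_k$ have uniformly bounded partial sums, and $\{e_k\}$ is nonnegative and nonincreasing. If $\sum_ke_k^4<\infty$, then $\{x_k\}$ converges weakly to a point in $\Fix R$, and $\min_{j\le k}\|g_j\|=o(k^{-1/2})$. If $e_k=O(k^{-p})$ with $p\in\,]1/4,1/2]$, then also $\|g_k\|=O(k^{-p})$.
\end{corollary}

\begin{IEEEproof}
Take $t_k=1$, $E_k=0$, and $W_k=e_kS_k$. Then $\|W_k\|\le Ce_k$ and, by Abel summation, $\|F_k\|\le Ce_k$. The weights are thus of type $(4,4)$, and the first two claims follow from Theorem~\ref{th:main}. For the last one, if $c\le1$ is small enough, then $b_k=c(k+1)^{2p}$ satisfies $b_{k+1}(1+\kappa\|W_k\|^2)\le b_k+\epsilon/8$. By induction, $a_k\ge b_k$, and \eqref{eq:bound} applies.
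\end{IEEEproof}

\subsection{Primal--dual optimization algorithms}

Consider the minimization of $f_1(u)+f_2(u)+f_3(Lu)$, where the three functions are proper, convex, and lower-semicontinuous, $f_1$ has a $\beta$-Lipschitz gradient, and $L$ is linear. Let $\tau_1,\tau_2>0$ satisfy $1/\tau_1-\tau_2\|L\|^2>\beta/2$, and define $R(u,v)=(\tilde u,\tilde v)$ by
\[
\tilde u=\prox_{\tau_1f_2}\big(u-\tau_1(\nabla f_1(u)+L^*v)\big),\qquad
\tilde v=\prox_{\tau_2f_3^*}\big(v+\tau_2L(2\tilde u-u)\big),
\]
where $f_3^*$ is the conjugate of $f_3$. Condat \cite[proof of Theorem~3.1]{Condat} showed that $R$ is nonexpansive for an equivalent scalar product on the product space, and that its fixed points are the Kuhn--Tucker pairs of the problem.

\begin{corollary}
Suppose that a Kuhn--Tucker pair exists. Let $\Lambda_k=\lambda\,\Id+e_kS_k$, where $\lambda\in\,]0,1[$, the sequences $\{e_k\}$ and $\{S_k\}$ are as in Corollary~\ref{co:four}, and $\sum_ke_k^4<\infty$. Then \eqref{eq:km} converges weakly to a Kuhn--Tucker pair.
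\end{corollary}

\begin{IEEEproof}
These assumptions on the weights do not depend on the choice of an equivalent scalar product, so Corollary~\ref{co:four} applies.
\end{IEEEproof}

Each primal and dual coordinate may thus have its own oscillating relaxation parameter, although the resulting weights are generally not self-adjoint for Condat's scalar product.

\section{Counterexamples}\label{sec:cex}

We begin with a resonance between two modes of a linear operator. We identify $\CC^2$ with $\RR^4$, so that Hermitian matrices become symmetric ones.

\begin{proposition}\label{pr:res}
Let $w,s\in\,]0,1/2]$ and $t=\min\{1,s/w\}$. There exist an integer $n\ge2$ with $nt\le32\pi s/w$, a number $M\ge1+tw^2s^2/64$, and a linear nonexpansive operator $R$ on $\CC^2$ such that \eqref{eq:km}, with the weights
\begin{equation}\label{eq:rot}
\Lambda_k=\frac t4\begin{bmatrix}1&w\exp(2\pi ik/n)\\ w\exp(-2\pi ik/n)&1\end{bmatrix},
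\end{equation}
has a nonzero solution with $\|x_k\|=M^k\|x_0\|$.
\end{proposition}

In particular, taking $w=s$, periodic weights arbitrarily close to $\Id/4$ can cause exponential divergence. Concatenating such weights gives the converse of Theorem~\ref{th:main}.

\begin{theorem}\label{th:exp}
Let $q\in\,]2,\infty]$ and $r\in[2,\infty[$ satisfy $1/q+1/r<1/2$. There exist symmetric weights of type $(q,r)$ on $\RR^4$, with $B_k=\Id/4$, $E_k=0$, $\|W_k\|\le1/8$, and with $t_k\equiv1$ if $q\le r$, such that:
\begin{itemize}
\item[(i)] The supremum of $\|x_k\|$ over all $k$, all unit vectors $x_0$, and all linear nonexpansive operators $R$ on $\RR^4$ is infinite.
\item[(ii)] If the weights act on each component of $\ell^2(\mathbb N;\RR^4)$, then \eqref{eq:km} is unbounded for some linear nonexpansive operator $R$ and some $x_0$.
\end{itemize}
\end{theorem}

For the weights \eqref{eq:alt}, we can decide each amplitude sequence individually, including those on the boundary. We call $\{e_k\}$ \emph{regular} if it decreases strictly to zero and $(e_{k+1}-e_{k+2})/(e_k-e_{k+1})\to1$. An example is $e_k=\frac12(k+1)^{-p}$, for any $p>0$.

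\begin{theorem}\label{th:alt}
Let $\{\Lambda_k\}$ be given by \eqref{eq:alt}, with $\{e_k\}$ regular.
\begin{itemize}
\item[(i)] Let $\KK=\ell^2$. Iteration \eqref{eq:km} converges weakly for every $x_0$ and every nonexpansive $R:\HH\to\HH$ with $\Fix R\neq\emptyset$ if and only if $\sum_ke_k^4<\infty$. If the series diverges, then $\|x_k\|\to\infty$ for some such $R$ and $x_0$.
\item[(ii)] Let $\KK=\RR$ and $\sum_ke_k^2=\infty$. There is a continuous $R:\RR^2\to\RR^2$, with $R(0)=0$ and $\|R(x)\|<\|x\|$ for $x\ne0$, such that $\|x_k\|\to\infty$ for some $x_0$.
\end{itemize}
\end{theorem}

\subsection{Appraisal}

The operator in Theorem~\ref{th:alt}(ii) is continuous and satisfies \eqref{eq:coco} whenever $x'$ is a fixed point. These are the only properties of $R$ that the usual Fej\'er argument needs in $\RR^n$. Therefore, no choice of metrics in that argument can yield Corollary~\ref{co:four} for $1/4<p\le1/2$.

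Our necessity results concern guarantees that are independent of the dimension. In $\RR^4$, Theorem~\ref{th:exp} shows that $1/q+1/r\ge1/2$ is the exact range for the uniform bound \eqref{eq:bound}, but it does not provide a single operator for which the iterates diverge. We also note that the weights in Theorem~\ref{th:main} may be computed from the iterates, as long as the resulting sequence satisfies Definition~\ref{def:type}. We do not claim that unsafeguarded semismooth Newton weights do so.

\section{Conclusions}\label{sec:con}

The operator-weighted Krasnosel'ski\u{\i}--Mann scheme tolerates oscillations that are neither of finite variation nor square-summable. We found the exact tradeoff between the summability exponents of such an oscillation and of its tails, and an exact fourth-power criterion for alternating weights. It remains open whether weaker assumptions give convergence, without a uniform bound, in a fixed finite dimension, and whether the last-iterate rate in Corollary~\ref{co:four} can be improved to $o(k^{-1/2})$.

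\appendices

\section{Proof of Proposition~\ref{pr:contr}}

We drop the index $k$ from $t_k,B_k,E_k,W_k,g_k$, and set $d=g_{k+1}-g_k$.

\emph{The residual.} Applying \eqref{eq:coco} to $x_{k+1}$ and $x_k$ gives $\|d\|^2\le-2t\langle d,(B+E+W)g\rangle$. Moreover, $\|d\|_B^2\le(1-\epsilon)\|d\|^2/t$. Hence
\begin{align*}
\|g_{k+1}\|_B^2&=\|g\|_B^2+2\langle d,Bg\rangle+\|d\|_B^2
\le\|g\|_B^2-\frac\epsilon t\|d\|^2+2\|E+W\|\|d\|\|g\|\\
&\le\|g\|_B^2-\frac{\epsilon}{2t}\|d\|^2+\frac{2t}{\epsilon}\|E+W\|^2\|g\|^2 .
\end{align*}
Since $\|g\|^2\le\|g\|_B^2/\epsilon$, it follows that
\begin{equation}\label{eq:res}
\|g_{k+1}\|_B^2+\frac{\epsilon}{2t}\|d\|^2\le(1+\kappa t\|E\|^2)(1+\kappa t\|W\|^2)\|g\|_B^2 .
\end{equation}
Multiplying by $a_{k+1}$ and using \eqref{eq:a} and $\|g\|_B\le\|g\|$, we obtain
\begin{equation}\label{eq:res2}
a_{k+1}\|g_{k+1}\|_B^2+\frac{\epsilon a_{k+1}}{2t}\|d\|^2\le(1+\kappa t\|E\|^2)\Big(a_k\|g\|_B^2+\frac{\epsilon t}{8}\|g\|^2\Big).
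\end{equation}

\emph{The corrected iterate.} Because $tW=F_k-F_{k+1}$, we have
\[
y_{k+1}-z=\hat y-tEg-F_{k+1}d,\qquad\text{where }\hat y=y_k-z-tBg .
\]
Applying \eqref{eq:coco} to $x_k$ and $z$ gives $2\langle g,x_k-z\rangle\ge\|g\|^2$. Together with $\|F_k\|\le\epsilon/4$ and $t\le1$, this yields
\begin{equation}\label{eq:hat}
\|\hat y\|_{B^{-1}}^2=\|y_k-z\|_{B^{-1}}^2-2t\langle g,x_k-z\rangle+2t\langle g,F_kg\rangle+t^2\|g\|_B^2
\le\|y_k-z\|_{B^{-1}}^2-\frac{\epsilon t}{2}\|g\|^2 .
\end{equation}
Let $\delta=\kappa t\|E\|^2+\kappa t\|F_{k+1}\|^2/(2a_{k+1})$. By the triangle inequality and the Cauchy--Schwarz inequality in $\RR^3$,
\begin{align*}
\|y_{k+1}-z\|_{B^{-1}}^2&\le\big(\|\hat y\|_{B^{-1}}+\epsilon^{-1/2}t\|E\|\|g\|+\epsilon^{-1/2}\|F_{k+1}\|\|d\|\big)^2\\
&\le(1+\delta)\Big(\|\hat y\|_{B^{-1}}^2+\frac{\epsilon t}{4}\|g\|^2+\frac{\epsilon a_{k+1}}{2t}\|d\|^2\Big).
\end{align*}
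We add $a_{k+1}\|g_{k+1}\|_B^2$ to both sides and use first \eqref{eq:res2} and then \eqref{eq:hat}:
\[
\|y_{k+1}-z\|_{B^{-1}}^2+a_{k+1}\|g_{k+1}\|_B^2\le(1+\delta)(1+\kappa t\|E\|^2)\Big(V_k(z)-\frac{\epsilon t}{8}\|g\|^2\Big).
\]

\emph{The change of metric.} With $\eta_k=\|B_{k+1}-B_k\|/\epsilon$, we have $B_{k+1}\preceq(1+\eta_k)B_k$ and $B_k\preceq(1+\eta_k)B_{k+1}$. The latter implies $B_{k+1}^{-1}\preceq(1+\eta_k)B_k^{-1}$. Thus $V_{k+1}(z)$ is at most $1+\eta_k$ times the left-hand side of the last display, which proves \eqref{eq:contr}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}

Since $F_k\to0$, (H4) remains true if $r$ is increased. We may therefore assume that $1/q+1/r=1/2$. Write $w_k=\|W_k\|$.

\emph{Step 1: $\{\gamma_k\}$ is summable.} We claim that $\{1/a_{k+1}\}\in\ell_t^{q/2}$. If $q=\infty$, let $\bar w>0$ be an upper bound for $\{w_k\}$. Induction in \eqref{eq:a} gives $a_k\ge\min\{1,\epsilon/(8\kappa\bar w^2)\}$, as required. If $q<\infty$, let $m=q/2>1$ and $\psi(a)=a^{1-m}/(m-1)$. By \eqref{eq:a}, $a_{k+1}-a_k=t_k(\epsilon/8-\kappa w_k^2a_{k+1})$. The convexity of $\psi$ and Young's inequality give
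\[
\psi(a_k)-\psi(a_{k+1})\ge a_{k+1}^{-m}(a_{k+1}-a_k)
=t_k\Big(\frac\epsilon8a_{k+1}^{-m}-\kappa w_k^2a_{k+1}^{1-m}\Big)
\ge t_k\Big(\frac{\epsilon}{16}a_{k+1}^{-m}-Cw_k^q\Big).
\]
Summing over $k$ proves the claim, because $\psi\ge0$. As $2/q+2/r=1$, H\"older's inequality now shows that $\sum_kt_k\|F_{k+1}\|^2/a_{k+1}<\infty$. With (H2) and (H3), we get $\sum_k\gamma_k<\infty$.

\emph{Step 2: the bounds.} Choose $k_0$ such that $\|F_k\|\le\epsilon/4$ for $k\ge k_0$. For these $k$, \eqref{eq:contr} implies
\[
V_{k+1}(z)\le\exp(\gamma_k)V_k(z)-\epsilon t_k\|g_k\|^2/8 .
\]
Hence $V_k(z)\exp(-\sum_{j<k}\gamma_j)$ is nonincreasing from $k_0$ on, and $V_k(z)$ converges. It also follows that $\sup_{k\ge k_0}V_k(z)$ and $\sum_{k\ge k_0}t_k\|g_k\|^2$ are at most $CV_{k_0}(z)$.

We have $\|g_k\|\le2\|x_k-z\|$. So $\|x_k-y_k\|\le\|x_k-z\|/4$ for $k\ge k_0$, which gives $\|x_k-z\|^2\le CV_k(z)$. Also, $\|x_{k+1}-z\|\le(1+2\|\Lambda_k\|)\|x_k-z\|$ for all $k$. This bounds $V_{k_0}(z)$, and the terms of \eqref{eq:bound} with $k<k_0$, by $C\|x_0-z\|^2$. Part (i) follows. Moreover, $\{g_k\}$ is bounded and $x_k-y_k\to0$.

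\emph{Step 3: the residual vanishes.} The sequence $s_k=\|g_k\|_{B_k}^2$ is bounded, and $\sum_kt_ks_k<\infty$. Hence $\sum_kt_kw_k^2s_k<\infty$. This is clear if $q=\infty$, and otherwise follows from $w_k^2\le1+w_k^q$. By \eqref{eq:res},
\[
s_{k+1}\le(1+\eta_k)(1+\kappa t_k\|E_k\|^2)(s_k+\kappa t_kw_k^2s_k),
\]
with $\eta_k=\|B_{k+1}-B_k\|/\epsilon$. The positive parts of $s_{k+1}-s_k$ are therefore summable, so $\{s_k\}$ converges. By (H1), its limit is zero.

\emph{Step 4: weak convergence.} The demiclosedness principle \cite[Chapter~4]{BC} states that, for $R$ nonexpansive on a closed convex set, a weak limit of points whose residuals tend strongly to zero is a fixed point. Thus all weak cluster points of the bounded sequence $\{x_k\}$ lie in $\Fix R$. Let $z$ and $z'$ be two of them, and let $B_\infty\succeq\epsilon\,\Id$ be the norm limit of $\{B_k\}$. The difference
\[
V_k(z)-V_k(z')=2\langle y_k,B_k^{-1}(z'-z)\rangle+\|z\|^2_{B_k^{-1}}-\|z'\|^2_{B_k^{-1}}
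\]
converges, and hence so does $\langle x_k,B_\infty^{-1}(z'-z)\rangle$. Comparing its limits along the two subsequences gives $\langle z'-z,B_\infty^{-1}(z'-z)\rangle=0$, so $z=z'$. \hfill$\blacksquare$

\section{Proofs of Proposition~\ref{pr:res} and Theorem~\ref{th:exp}}

\subsection{Proposition~\ref{pr:res}}

Let $b_1=ws$ and $b_2=w/s$, so that $tb_1\le tb_2\le1$. Set $\vartheta_j=\nu tb_j$ for $j=1,2$. As $\nu$ ranges over $[1/16,1/8]$, the number $n=2\pi/(\vartheta_1+\vartheta_2)$ covers an interval $[X,2X]$ with $X\ge8\pi$. Choose $\nu$ so that $n$ is an integer. Then $nt\le32\pi s/w$, and $M=1+b_1\vartheta_1/4$ satisfies $M\ge1+tw^2s^2/64$. Define
\[
\zeta_1=M\exp(i\vartheta_1),\quad \zeta_2=M\exp(-i\vartheta_2),\quad
\alpha_1=\frac{1-\zeta_1}{t(1-ib_1)},\quad \alpha_2=\frac{1-\zeta_2}{t(1+ib_2)},
\]
and let $R=\operatorname{diag}(1-4\alpha_1,1-4\alpha_2)$ and $x_k=(\zeta_1^k/\alpha_1,\,-is\zeta_2^k/\alpha_2)$. Then $\|x_k\|=M^k\|x_0\|$ and $g_k=4(\zeta_1^k,-is\zeta_2^k)$. Since $\zeta_1/\zeta_2=\exp(2\pi i/n)$,
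\[
\Lambda_kg_k=t\big((1-ib_1)\zeta_1^k,\ -is(1+ib_2)\zeta_2^k\big)=x_k-x_{k+1},
\]
so \eqref{eq:km} holds. It remains to check that $|1-4\alpha_j|\le1$, that is, $\re(1/\alpha_j)\ge2$. We have
\[
\re\frac1{\alpha_j}=t\,\frac{1-M\cos\vartheta_j+b_jM\sin\vartheta_j}{(M-1)^2+2M(1-\cos\vartheta_j)} .
\]
As $\vartheta_1\le\vartheta_2\le1/8$ and $b_1\le\min\{b_2,1/4\}$, the numerator is at least $-b_j\vartheta_j/4+3b_j\vartheta_j/4$, and the denominator is at most $2\vartheta_j^2$. Hence $\re(1/\alpha_j)\ge tb_j/(4\vartheta_j)=1/(4\nu)\ge2$. \hfill$\blacksquare$

\subsection{Theorem~\ref{th:exp}}

Let $\mu=1/q+\delta$ and $\mu'=1/r+\delta$, with $\delta>0$ so small that $\mu+\mu'<1/2$. We build the weights in consecutive epochs. Suppose that epoch $j\ge1$ starts at index $k_j$. For a large $T$, apply Proposition~\ref{pr:res} with $w=T^{-\mu}$ and $s=T^{-\mu'}$, and call the resulting operator $R_j$. If $q\le r$, then $t=1$. For large $T$ we have $nt\le T$, so some multiple $N$ of $n$ satisfies $T\le Nt\le2T$. The epoch consists of the first $N$ weights \eqref{eq:rot}, decomposed with $t_k=t$, $B_k=\Id/4$, $E_k=0$, and $\|W_k\|=w/4$.

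The terms $tW_k$ sum to zero over each period, and hence over the epoch. Any sum of consecutive terms of the epoch has norm at most $ntw/4\le8\pi s$. The epoch therefore contributes at most $CT^{1-r\mu'}$ to $\sum_kt_k\|F_{k+1}\|^r$ and, if $q<\infty$, at most $2T^{1-q\mu}$ to $\sum_kt_k\|W_k\|^q$. Both exponents are negative. On the other hand, $M^N\ge\exp(cT^{1-2\mu-2\mu'})$, and this exponent is positive. Choose $T\ge j$ so large that these contributions are at most $2^{-j}$ and $M^N\ge j4^{k_j}$. Since $s\to0$ along the epochs, the series in (H4) converge, and the weights are of type $(q,r)$.

For every $k$, $\|\Lambda_k(\Id-R_j)\|\le3/4$. So each step of \eqref{eq:km} with $R=R_j$ is invertible, and its inverse has norm at most $4$. We continue the growing solution of epoch $j$ backward to index $0$, and obtain a nonzero solution with
\[
\|x_{k_j+N}\|\ge M^N4^{-k_j}\|x_0\|\ge j\|x_0\| .
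\]
This proves (i). For (ii), let $R$ be the direct sum of the $R_j$. The norms of the linear maps $x_0\mapsto x_k$ are unbounded, and the uniform boundedness principle provides an unbounded orbit. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:alt}}

By the Stolz--Ces\`aro theorem, $e_{k+1}/e_k\to1$. Let $\sigma_k=(-1)^ke_k$. After the orthogonal change of variables $(u,v)\mapsto(u+v,u-v)/\sqrt2$, the weights become
\[
\Lambda_k(u,v)=\tfrac14(u+\sigma_kv,\ v+\sigma_ku).
\]

In both parts, it suffices to construct $R$ and a divergent solution for $k\ge k_0$, because each step of \eqref{eq:km} is surjective. Indeed, $\|\Lambda_k\|\le3/8$, and a preimage of $y$ is a fixed point of $x\mapsto y+\Lambda_k(x-R(x))$. In part (i), this map is a strict contraction. In part (ii), it is continuous and preserves the closed disk of radius $4\|y\|$ about the origin, so Brouwer's theorem applies.

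\subsection{Part (i)}

Sufficiency follows from Corollary~\ref{co:four}. Suppose that $\sum_ke_k^4=\infty$. Following a strategy used by Genel and Lindenstrauss \cite{GL}, we prescribe an orbit and then invoke the Kirszbraun--Valentine theorem \cite{Val}: a nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.

\emph{Step 1: the space.} We realize $\KK$ as the space of complex functions of $\xi>0$ that are square-integrable for $d\mu=\exp(-\xi)\,d\xi$, with the real scalar product $\langle f,h\rangle=\re\int f\bar h\,d\mu$. Let $\chi_\phi(\xi)=\exp(i\phi\xi)$, so that $\int\xi^n\chi_\phi\,d\mu=n!\,(1-i\phi)^{-n-1}$. In particular,
\begin{equation}\label{eq:S}
S(\phi):=\int\xi\sin(\phi\xi)\,d\mu=\frac{2\phi}{(1+\phi^2)^2}.
\end{equation}
For each integer $n\ge0$, the function $\int\xi^n(1-\cos\phi\xi)\,d\mu$ is continuous and positive for $\phi>0$. It is asymptotic to $(n+2)!\,\phi^2/2$ at zero and tends to $n!$ at infinity. If $U=1-\ell\chi_\phi$ with $\ell\ge1$, then $|U|^2=(\ell-1)^2+2\ell(1-\cos\phi\xi)$. Consequently,
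\begin{equation}\label{eq:U}
\int\xi^n|U|^2d\mu\asymp(\ell-1)^2+\ell\min\{1,\phi^2\}\asymp\|U\|^2,
\end{equation}
where $\asymp$ denotes two-sided bounds with constants that depend only on $n$. We can thus fix an absolute constant $A\ge100$ such that, for all these $U$,
\begin{equation}\label{eq:A}
\int\Big(\frac{4A}{25}\xi-\frac72\xi^2\Big)|U|^2d\mu\ge2\|U\|^2 .
\end{equation}

\emph{Step 2: the orbit.} Let $\alpha=(1-i)/4$, and define
\[
\theta_k=\frac{e_k^2}{A},\qquad \phi_k=\sum_{l<k}\theta_l,\qquad \rho_k=1+\sum_{l<k}\theta_l^2,\qquad u_k=\rho_k\chi_{\phi_k}.
\]
Then $\|u_k\|=\rho_k\to\infty$. Set $\zeta_k=u_{k+1}/u_k=(1+\theta_k^2/\rho_k)\chi_{\theta_k}$ and $\lambda_k=(e_k/e_{k+1})^3$. Define functions $h_k$ by $h_0=0$ and
\begin{equation}\label{eq:h}
h_{k+1}=P_kh_k+Q_k,\qquad P_k=-\lambda_k\zeta_k^{-1}(1-\alpha+\alpha e_k^2),\qquad Q_k=\lambda_k\frac{\zeta_k^{-1}-1}{\theta_k}.
\end{equation}
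Finally, let
\[
m_k=1-\zeta_k-\alpha A\theta_k^2h_k,\qquad p_k=m_ku_k,\qquad v_k=\sigma_k\theta_kh_ku_k .
\]
The definition of $m_k$ and \eqref{eq:h} give, respectively,
\[
u_{k+1}=u_k-p_k-\sigma_k\alpha v_k,\qquad v_{k+1}=v_k-\alpha v_k-\sigma_kp_k .
\]
This is \eqref{eq:km} for $R(u,v)=(R_1(u),iv)$, provided that $R_1(u_k)=u_k-4p_k$. We also prescribe $R_1(0)=0$, so that $0\in\Fix R$. By \eqref{eq:coco} and the extension theorem, it remains to find $k_0$ such that, for $k>j\ge k_0$,
\begin{equation}\label{eq:goal}
\langle p_j,u_j\rangle\ge2\|p_j\|^2,\qquad \langle p_j-p_k,u_j-u_k\rangle\ge2\|p_j-p_k\|^2 .
\end{equation}

\emph{Step 3: asymptotics.} For functions of $\xi$, we write $f_k=O(b_k)$ if $|f_k(\xi)|\le Cb_k(1+\xi)^d$ with $C$ and $d$ independent of $k$ and $\xi$. We write $f_k=o(1)$ if this holds for some $b_k\to0$. A prime denotes differentiation in $\xi$. Let
\[
\delta_k=\frac{\theta_k-\theta_{k+1}}{\theta_k}+\theta_k^2 .
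\]
Regularity implies that $\delta_k\to0$ and $\delta_{k+1}/\delta_k\to1$. Directly from the definitions,
\[
\lambda_k=1+O(\delta_k),\qquad \zeta_k^{-1}=1-i\theta_k\xi+O(\theta_k^2),\qquad \zeta_{k+1}^{-1}-\zeta_k^{-1}=O(\theta_k\delta_k).
\]
It follows that $P_k=-(1-\alpha)+o(1)$ and $Q_k=-i\xi+o(1)$, and that $P_{k+1}-P_k$ and $Q_{k+1}-Q_k$ are $O(\delta_k)$. Also, $P_k'=-i\theta_kP_k$ and $Q_k'=-i\lambda_k\zeta_k^{-1}$ are $O(1)$.

The modulus of $P_k$ does not depend on $\xi$ and tends to $\sqrt{10}/4<1$. Suppose that $X_{k+1}=P_kX_k+Z_k$, with $X_0$ polynomially bounded. Comparison with a geometric series shows that $Z_k=o(1)$ implies $X_k=o(1)$, and that $Z_k=O(b_k)$ implies $X_k=O(b_k)$ if $b_k>0$ and $b_{k+1}/b_k\to1$. Let $h_\infty=-i\xi/(2-\alpha)$. We apply this observation to the following four pairs, in order:
\[
\begin{array}{ll}
X_k=h_k,&Z_k=Q_k=O(1),\\
X_k=h_k',&Z_k=P_k'h_k+Q_k'=O(1),\\
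X_k=h_k-h_\infty,&Z_k=(P_k+1-\alpha)h_\infty+Q_k+i\xi=o(1),\\
X_k=h_{k+1}-h_k,\quad&Z_k=(P_{k+1}-P_k)h_{k+1}+Q_{k+1}-Q_k=O(\delta_k).
\end{array}
\]
By Taylor's formula,
\[
m_k=-i\theta_k\xi+\theta_k^2n_k,\qquad
n_k=\xi^2\int_0^1(1-s)\chi_{s\theta_k}\,ds-\frac{\chi_{\theta_k}}{\rho_k}-\alpha Ah_k .
\]
Since $i\alpha/(2-\alpha)=(4+3i)/25$ and $\rho_k\to\infty$, we conclude that
\begin{equation}\label{eq:n}
n_k=\frac{\xi^2}{2}+\frac{A(4+3i)}{25}\xi+o(1),\qquad n_k'=O(1),\qquad n_{k+1}-n_k=O(\delta_k).
\end{equation}
In particular, as $A\ge100$,
\begin{equation}\label{eq:star}
\langle m_k,1\rangle\ge(17+o(1))\theta_k^2,\qquad \|m_k\|^2=(2+o(1))\theta_k^2 .
\end{equation}
Because $|u_j|$ is constant in $\xi$, this proves the first inequality in \eqref{eq:goal} for large $j$.

For the second one, let $k>j$ and put
\[
\phi=\phi_k-\phi_j,\qquad \Delta=\theta_j-\theta_k,\qquad \ell=\rho_k/\rho_j,\qquad U=1-\ell\chi_\phi .
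\]
Note that $1\le\ell\le1+\theta_j\phi$ and $0\le\Delta\le\phi\sup_{l\ge j}\delta_l$. After factoring out $u_j$, the desired inequality becomes
\[
J:=\langle m_j-\ell m_k\chi_\phi,U\rangle-2\|m_j-\ell m_k\chi_\phi\|^2\ge0 .
\]
From here on, $o(1)$ refers to $j\to\infty$, uniformly in $k>j$.

\emph{Step 4: distant pairs.} The scalar product in $J$ equals
\[
\langle m_j,1\rangle+\ell^2\langle m_k,1\rangle+\ell\Delta S(\phi)-\ell\theta_j^2\langle n_j,\chi_\phi\rangle-\ell\theta_k^2\langle n_k,\chi_{-\phi}\rangle .
\]
The third term is nonnegative, by \eqref{eq:S}. An integration by parts and \eqref{eq:n} give $|\langle n_l,\chi_{\pm\phi}\rangle|\le C/\phi$ for all $l$. The term subtracted in $J$ is at most $4\|m_j\|^2+4\ell^2\|m_k\|^2$. Using \eqref{eq:star} and $\ell/\phi\le1/\phi+\theta_j$, we obtain
\[
J\ge(9+o(1))(\theta_j^2+\ell^2\theta_k^2)-C\theta_j^2(1/\phi+\theta_j).
\]
Hence there is a constant $\Phi$ such that $J\ge0$ whenever $\phi\ge\Phi$ and $j$ is large.

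\emph{Step 5: close pairs.} Let $\phi\le\Phi$; the constants may now depend on $\Phi$. By \eqref{eq:S} and \eqref{eq:U}, $S(\phi)\ge c\phi$ and $c\phi\le\|U\|\le C\phi$. From $m_j-\ell m_k\chi_\phi=m_kU+(m_j-m_k)$, we get
\begin{equation}\label{eq:J}
J\ge\int(\re m_k-4|m_k|^2)|U|^2d\mu+\langle m_j-m_k,U\rangle-4\|m_j-m_k\|^2 .
\end{equation}
By \eqref{eq:n},
\[
\re m_k-4|m_k|^2=\theta_k^2\Big(\frac{4A}{25}\xi-\frac72\xi^2+o(1)\Big).
\]
So, by \eqref{eq:U} and \eqref{eq:A}, the integral in \eqref{eq:J} is at least $\theta_k^2\|U\|^2\ge c\theta_k^2\phi^2$ for large $j$. Next, $m_j-m_k=-i\Delta\xi+(\theta_j^2n_j-\theta_k^2n_k)$, and telescoping with \eqref{eq:n} gives
\[
\|\theta_j^2n_j-\theta_k^2n_k\|\le C\sum_{l=j}^{k-1}\theta_l^2\delta_l\le C\theta_j(\Delta+\theta_j^2\phi).
\]
Since $\langle-i\Delta\xi,U\rangle=\ell\Delta S(\phi)$, it follows that
\[
\langle m_j-m_k,U\rangle\ge c\Delta\phi-C\theta_j(\Delta\phi+\theta_j^2\phi^2),\qquad
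\|m_j-m_k\|^2\le C(\Delta^2+\theta_j^6\phi^2).
\]
As $\Delta/\phi=o(1)$, inequality \eqref{eq:J} yields
\[
J\ge c(\Delta\phi+\theta_k^2\phi^2)-o(1)(\Delta\phi+\theta_j^2\phi^2).
\]
Finally, $\theta_j^2\le\theta_k^2+\Delta$, so $\theta_j^2\phi^2\le\theta_k^2\phi^2+\Phi\Delta\phi$. Therefore $J\ge0$ for large $j$, and \eqref{eq:goal} is proved. \hfill$\blacksquare$

\subsection{Part (ii)}

Let $\rho_0=1$, $\rho_{k+1}=(1+e_k^2/16)\rho_k$, and $x_k=\rho_k(1,-\sigma_k/16)$. These points are distinct and tend to infinity. We have
\[
x_k-x_{k+1}=\rho_k\big(-e_k^2/16,\ -(1+o(1))\sigma_k/8\big),
\]
and hence
\[
g_k:=\Lambda_k^{-1}(x_k-x_{k+1})=\rho_k\big((1+o(1))e_k^2/4,\ -(1+o(1))\sigma_k/2\big).
\]
Thus $2\langle g_k,x_k\rangle-\|g_k\|^2=(5/16+o(1))\rho_k^2e_k^2$, which is positive for $k\ge k_0$. Identifying $\RR^2$ with $\CC$, this means that $|1-g_k/x_k|<1$. For $k\ge k_0$, choose continuous functions $\beta_k:\CC\to[0,1]$ with $\beta_k(x_k)=1$ and with pairwise disjoint supports of diameter at most $1$. The sum in
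\[
R(x)=x\sum_{k\ge k_0}\beta_k(x)\,(1-g_k/x_k)
\]
is locally finite, so $R$ is continuous. It satisfies $R(0)=0$, $|R(x)|<|x|$ for $x\ne0$, and $x_k-R(x_k)=g_k$. Hence $\{x_k\}_{k\ge k_0}$ solves \eqref{eq:km}. \hfill$\blacksquare$

\end{document}
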